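\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\argmin}{\mathop{\arg\min}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sop}{\mathsf{S}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Fone}{\mathscr{F}^1_{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Accelerated Mirror Descent Loses the Inverse Cubic Rate at Step Size $1/L$:\\ the Sharp Exponent on the Simplex Is $5/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For step sizes $s<1/L$, the smallest squared gradient mapping of Nesterov's accelerated mirror descent decays at an inverse cubic rate. The known bound degenerates at $s=1/L$, which is the step size of the original method. We show that the behavior at this step size depends on the norm. For every smooth norm the cubic rate persists, whatever the constraint set and the mirror map. On the simplex with the $\ell_1$ norm and the entropy it fails: the dimension-free worst case after $N$ iterations is of order $N^{-5/2}$, up to one logarithmic factor. Up to the same factor, we determine the worst case for all step sizes between $1/(2L)$ and $1/L$, and find a transition at $1-Ls\approx N^{-1/2}$.
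\end{abstract}

\noindent\textbf{Keywords:} Accelerated mirror descent $\cdot$ Lyapunov functions $\cdot$ Gradient minimization $\cdot$ Lower bounds

\section{Introduction}
Many large problems in learning and game theory are posed over probability vectors. First-order methods handle them well when they are adapted to the geometry of the feasible set, since their guarantees then depend only weakly on the dimension. To stop such a method one also needs a guarantee for a quantity that can be observed, and the usual choice is the gradient mapping.

We consider the problem
\[
\min_{x\in C}f(x),
\]
where $C$ is closed and convex, and $f$ is convex with a gradient that is $L$-Lipschitz in a given norm. Let $\varphi$ be $\sigma$-strongly convex on $C$ in the same norm. In mirror-map form, the accelerated mirror descent of Nesterov \cite{nesterov05} with step size $s$ reads
\begin{equation}\label{eq:amd}
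\begin{split}
y_{k+1}&\in\argmin_{y\in C}\left\{s\inner{\nabla f(x_k),y-x_k}+\frac12\norm{y-x_k}^2\right\},\\
z_{k+1}&=z_k-\frac{(k+1)\sigma s}{2}\nabla f(x_k),\qquad w_{k+1}=\nabla\varphi^*(z_{k+1}),\\
x_{k+1}&=\frac{k+1}{k+3}y_{k+1}+\frac{2}{k+3}w_{k+1},
\end{split}
\end{equation}
with $z_0=0$ and $x_0=y_0=w_0=\nabla\varphi^*(0)$. Nesterov takes $s=1/L$. His main non-Euclidean example is the simplex with the $\ell_1$ norm and the entropy. We study the residual
\[
r_k=\norm{y_{k+1}-x_k},
\]
which is $s$ times the norm of the gradient mapping. Without constraints it equals $s\norm{\nabla f(x_k)}_*$.

The Euclidean unconstrained case is well understood. Kim and Fessler \cite{kim18} proved that the smallest squared gradient norm of the fast gradient method is $O(1/k^3)$, and Du \cite{du26} showed that this rate is sharp. Shi et al.\ \cite{shi21} explained the rate by the gradient correction in a high-resolution ODE, and Chen et al.\ \cite{chen22} refined it to $o(1/k^3)$ on each fixed problem. For Euclidean composite problems, Monteiro and Svaiter \cite{monteiro13} and Li et al.\ \cite{li22} obtained cubic rates with a step strictly below $1/L$. Methods designed for small gradients do better, also in $\ell_p$ norms \cite{diakonikolas24,kim23,pelleriti26}, but those results do not apply to \eqref{eq:amd}.

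The closest work is that of Yuan and Zhang \cite{yuan23}. Guided by a high-resolution ODE for \eqref{eq:amd}, they proved a Lyapunov inequality which gives, in any norm,
\begin{equation}\label{eq:yz}
\min_{0\leqslant k\leqslant N}r_k^2=O\left(\frac{D_\varphi(x^*,x_0)}{\sigma(1-Ls)N^3}\right),\qquad 0<s<\frac1L.
\end{equation}
By a separate argument they reach $s=1/L$ when the norm is Euclidean and there are no constraints. It is natural to ask whether the factor $1-Ls$ is an artifact of the proof. \emph{Does accelerated mirror descent, run with its original step size, have the inverse cubic rate?} To our knowledge this question has not been studied for non-Euclidean norms.

\subsection{Overview of contributions}
\begin{itemize}
\item In Section \ref{sec:2} we compute the decrease of the Lyapunov function of \cite{yuan23} exactly. We deduce that the factor $1-Ls$ can be removed whenever the dual unit sphere contains no segment of length one. This covers every smooth norm, with any $C$ and $\varphi$. For $\ell_p$ norms with $1<p<\infty$, the constant does not depend on the dimension.
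\item In Section \ref{sec:3} we show that the factor cannot be removed on the simplex with the $\ell_1$ norm and the entropy. Let $\mathcal W(N,Ls)$ be the supremum of $\min_{k\leqslant N}r_k^2/D_\varphi(x^*,x_0)$ over all dimensions, all objectives and all minimizers $x^*\neq x_0$. For $1/2\leqslant Ls\leqslant1$ and $N\geqslant2$ we prove
\begin{equation}\label{eq:main}
\frac{1}{(1-Ls)N^3+N^{5/2}\log N}\lesssim\mathcal W(N,Ls)\lesssim\frac{1}{(1-Ls)N^3+N^{5/2}}.
\end{equation}
At $s=1/L$ the exponent is therefore $5/2$. Halving the step improves the worst-case squared gradient mapping by a factor of almost $\sqrt N$.
\end{itemize}

\subsection{Notations}
Let $E$ be a finite-dimensional space with norm $\norm{\cdot}$ and dual norm $\norm{\cdot}_*$. The class $\Fone$ consists of the convex functions on $E$ with $L$-Lipschitz gradient. We assume that $f\in\Fone$, that $f$ has a minimizer $x^*$ on $C$, and that $0<s\leqslant1/L$. The function $\varphi$ is closed and has domain $C$. We write $D_f(y,x)=f(y)-f(x)-\inner{\nabla f(x),y-x}$, and define $D_\varphi(\cdot,w_k)$ in the same way with the subgradient $z_k$. Set
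\[
\D=D_\varphi(x^*,x_0)/\sigma,\qquad A_k=(k+1)(k+2).
\]
The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. Our upper bounds hold for every choice of $y_{k+1}$ in \eqref{eq:amd}. In our examples this choice is unique.

We use two standard facts, valid in every norm. A closed proper convex function is $1/L$-strongly convex if and only if its conjugate has an $L$-Lipschitz gradient \cite{zalinescu02}. Next, by \cite[Theorem 2.1.5]{nesterov18}, each of the following inequalities characterizes $\Fone$ among differentiable convex functions:
\begin{equation}\label{eq:coco}
\frac1{2L}\norm{\nabla f(y)-\nabla f(x)}_*^2\leqslant D_f(y,x)\leqslant\frac L2\norm{y-x}^2.
\end{equation}

Replacing $(f,\varphi)$ by $(sf,\varphi/\sigma)$ and $(s,\sigma)$ by $(1,1)$ changes neither the primal iterates nor $\D$. \emph{Hence in Theorem \ref{thm:identity}, in the lemmas and in all proofs we take $s=\sigma=1$ and $L\leqslant1$.}

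\section{Accelerated Mirror Descent in a General Norm}\label{sec:2}
We work with the Lyapunov function of \cite{yuan23}, written on the primal side:
\[
\E(k)=k(k+1)[f(y_k)-f(x^*)]+4D_\varphi(x^*,w_k),\qquad S_k=\E(k)-\E(k+1).
\]
Put $g_k=\nabla f(x_k)$, $d_k=y_{k+1}-x_k$ and $e_k=w_{k+1}-w_k$. The optimality condition for $y_{k+1}$ gives a decomposition
\begin{equation}\label{eq:opt}
g_k=G_k-n_k,\qquad\norm{G_k}_*=r_k,\qquad\inner{G_k,d_k}=-r_k^2,
\end{equation}
where $n_k$ lies in the normal cone of $C$ at $y_{k+1}$. The next theorem repeats the computation of \cite[Theorem 5]{yuan23} without discarding any term.

\begin{theorem}\label{thm:identity}
For every $k\geqslant0$,
\begin{align*}
S_k={}&\underbrace{A_k\left[\tfrac12r_k^2-D_f(y_{k+1},x_k)\right]}_{\mathrm{I}}
+\underbrace{k(k+1)\left[D_f(y_k,x_k)+\inner{n_k,y_{k+1}-y_k}\right]}_{\mathrm{II}}\\
&+\underbrace{2(k+1)\left[D_f(x^*,x_k)+\inner{n_k,y_{k+1}-w_{k+1}}\right]}_{\mathrm{III}}\\
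&+\underbrace{\tfrac12A_kr_k^2+2(k+1)\inner{G_k,e_k}+4D_\varphi(w_{k+1},w_k)}_{\mathrm{IV}}.
\end{align*}
Moreover, $\mathrm{I}\geqslant\frac12(1-L)A_kr_k^2$ and $\mathrm{IV}\geqslant\frac12(k+1)r_k^2$, and each summand of $\mathrm{II}$ and $\mathrm{III}$ is nonnegative.
\end{theorem}
\begin{proof}
The function values contribute $k(k+1)f(y_k)+2(k+1)f(x^*)-A_kf(y_{k+1})$ to $S_k$. Expanding them at $x_k$ gives the three terms with $D_f$, together with
\[
(k+1)\inner{g_k,ky_k+2x^*-(k+2)y_{k+1}}.
\]
By the three-point identity, the divergences contribute $4D_\varphi(w_{k+1},w_k)+2(k+1)\inner{g_k,w_{k+1}-x^*}$. The linear terms thus add up to $(k+1)\inner{G_k-n_k,v}$, where
\[
v=k(y_k-y_{k+1})+2(w_{k+1}-y_{k+1})=2e_k-(k+2)d_k.
\]
Pair the first expression with $n_k$ and the second with $G_k$ to obtain the identity. The claims on I, II and III follow from \eqref{eq:coco} and the definition of the normal cone. Finally, strong convexity gives $\mathrm{IV}\geqslant\frac12((k+1)r_k-2\norm{e_k})^2+\frac12(k+1)r_k^2$.
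\end{proof}

Since $\E(k)\geqslant0$ and $\E(0)=4\D$, we have
\begin{equation}\label{eq:budget}
\sum_{k\geqslant0}S_k\leqslant4\D,\qquad\norm{w_k-x^*}\leqslant\sqrt{2\D}.
\end{equation}
Term I gives \eqref{eq:yz}. At $s=1/L$, the bound on IV gives only $\min_{i\leqslant k}r_i^2=o(1/k^2)$. To go further we keep the lower bound in \eqref{eq:coco}, as in \cite{shi21}. Applied to term II of $S_{k+1}$, it yields
\begin{equation}\label{eq:flat}
\norm{g_{k+1}-\nabla f(y_{k+1})}_*^2\leqslant2S_{k+1}/A_k.
\end{equation}
So if the Lyapunov function hardly decreases, the gradient can change appreciably only during the gradient step. In a smooth norm, term I then forces the residual to contract.

\begin{theorem}\label{thm:smooth}
Suppose that there are $\alpha,\gamma\in(0,1)$ such that
\begin{equation}\label{eq:face}
\norm p_*\leqslant1,\quad\norm{p'}_*\leqslant1,\quad\norm{p+p'}_*>2-\alpha\quad\Longrightarrow\quad\norm{p-p'}_*\leqslant\gamma.
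\end{equation}
Then for every $0<s\leqslant1/L$,
\[
\sum_{k\geqslant0}(k+1)^2r_k^2\lesssim\frac{\D}{\alpha^2(1-\gamma)^4}.
\]
\end{theorem}
The proof is given in Appendix \ref{app:smooth}.

\begin{corollary}\label{cor:smooth}
If the dual unit sphere contains no segment of length one, then for every $0<s\leqslant1/L$,
\[
\min_{0\leqslant i\leqslant k}r_i^2\leqslant\frac{c_E\D}{(k+1)^3},\qquad\min_{0\leqslant i\leqslant k}r_i^2=o\left(\frac1{k^3}\right),
\]
where $c_E$ depends only on the norm. This applies to every norm that is differentiable away from the origin. For $\ell_p$ norms with $1<p<\infty$, the constant depends only on $p$.
\end{corollary}
\begin{proof}
By compactness, the segments in the dual sphere have a largest length, which is less than one. For any $\gamma$ strictly between this length and one, compactness also provides $\alpha$ in \eqref{eq:face}. The two rates follow by restricting the series in Theorem \ref{thm:smooth} to the indices from $\lfloor k/2\rfloor$ to $k$. The dual of a differentiable norm is strictly convex. The dual of $\ell_p$ is uniformly convex with a modulus independent of the dimension.
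\end{proof}

\section{Accelerated Mirror Descent on the Simplex}\label{sec:3}
Now let $E=(\R^n,\norm\cdot_1)$, let $C$ be the probability simplex, and let $\varphi(x)=\sum_ix_i\log x_i$. Then $\sigma=1$, the point $x_0$ is uniform, and $D_\varphi$ is the Kullback--Leibler divergence $\KL$. The dual ball is a cube, so Corollary \ref{cor:smooth} does not apply.

\subsection{The upper bound}
We need two classical refinements of Pinsker's inequality. For positive probability vectors $w$ and $w'=w+e$,
\begin{equation}\label{eq:pinsker}
\KL(w',w)\geqslant\frac12\norm e_1^2+\frac1{36}\norm e_1^4,\qquad
\KL(w',w)\geqslant\frac12\sum_i\frac{e_i^2}{w_i+e_i/3}.
\end{equation}
For the first, see \cite{fedotov03}. The second follows from the inequality $t\log t-t+1\geqslant\frac{3(t-1)^2}{2(t+2)}$ of \cite{kemperman69}. With $\theta_k=(k+1)r_k/2$, the first inequality and term IV give
\begin{equation}\label{eq:length}
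S_k/2\geqslant(\theta_k-\norm{e_k}_1)^2+\norm{e_k}_1^4/18.
\end{equation}

The key fact is that the sequence $w_k$ cannot change direction without decreasing the Lyapunov function. Fix $N\geqslant1$, suppose that $\rho=\min_{N\leqslant k\leqslant2N}r_k$ is positive, and put
\[
\theta=(N+1)\rho/2,\qquad\delta_k=\sqrt{S_k}/\theta.
\]

\begin{lemma}\label{lem:turn}
If $N\leqslant k<2N$ and $\delta_k+\delta_{k+1}\leqslant1/4$, then
\[
\norm{\frac{e_{k+1}}{\theta_{k+1}}-\frac{e_k}{\theta_k}}_1\lesssim\delta_k+\delta_{k+1}.
\]
\end{lemma}
The proof is given in Appendix \ref{app:turn}. Since $w_k$ stays near $x^*$, it has to change direction regularly. This gives the following rate.

\begin{theorem}\label{thm:upper}
On the simplex, for every $0<s\leqslant1/L$ and $N\geqslant2$,
\[
\min_{0\leqslant k\leqslant N}r_k^2\lesssim\frac{\KL(x^*,x_0)}{(1-Ls)N^3+N^{5/2}}.
\]
On each fixed problem, $\min_{0\leqslant k\leqslant N}r_k^2=o(N^{-5/2})$.
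\end{theorem}
\begin{proof}
Let $R=\sqrt{2\D}$ and $\Delta=\E(N)-\E(2N+1)$. We may assume $\rho>0$. Let $c\leqslant1/4$ be a small absolute constant, and let $J\subset[N,2N]$ be an integer interval with $\sum_{k\in J}\delta_k\leqslant c$. By Lemma \ref{lem:turn}, all vectors $e_k/\theta_k$ with $k\in J$ lie within $1/4$ of the first one. That vector has norm at least $3/4$ by \eqref{eq:length}. Hence \eqref{eq:budget} gives
\[
2R\geqslant\Big\|\sum_{k\in J}e_k\Big\|_1\geqslant\frac12\sum_{k\in J}\theta_k\geqslant\frac{|J|\theta}2.
\]
It follows that $\sum\delta_k>c$ on every interval of $m=\lfloor4R/\theta\rfloor+1$ indices in $[N,2N]$. By \eqref{eq:length} and \eqref{eq:budget} we have $\theta\leqslant\theta_N\leqslant3R$, so $m\leqslant7R/\theta$. Summing over disjoint intervals and using the Cauchy--Schwarz inequality, we get
\[
c\left(\frac{(N+1)\theta}{7R}-1\right)\leqslant\sum_{k=N}^{2N}\delta_k\leqslant\frac{\sqrt{(N+1)\Delta}}\theta.
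\]
Thus either $\theta\leqslant14R/(N+1)$ or $\theta^2\lesssim R\sqrt{\Delta/(N+1)}$. In both cases,
\[
\min_{N\leqslant k\leqslant2N}r_k^2\lesssim\frac{\D}{N^4}+\frac{\sqrt{\D\Delta}}{N^{5/2}}.
\]
Now $\Delta\leqslant4\D$, and $\Delta\to0$ on a fixed problem. Replace $N$ by $\lfloor N/2\rfloor$ and combine with \eqref{eq:yz}.
\end{proof}

\subsection{The lower bound}
We will prescribe a sequence of gradients and then find an objective that produces it. In Euclidean space one would use the interpolation theorem of Taylor et al.\ \cite{taylor17}. We borrow its construction, a maximum of strongly convex functions in the dual space. Its quadratic building blocks have to be replaced, because $\norm\cdot_1^2$ is not smooth. Our replacement loses almost nothing on a few chosen pairs of points and requires a logarithmic margin on all others.

\begin{lemma}\label{lem:interp}
There is an absolute constant $K_0$ with the following property. Let $1/2\leqslant L\leqslant1$ and $0<\varepsilon\leqslant1/2$. Let $(x_j,g_j,c_j)_{j\in J}$ be a finite family in $\R^n\times\R^n\times\R$ with $\norm{g_j}_\infty\leqslant4$, and put
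\[
D_{kj}=c_j-c_k-\inner{g_j-g_k,x_k}.
\]
For each $k$, let $\mathcal P_k\subset\R^n$ be a finite set, possibly empty, with $\sum_{p\in\mathcal P_k}|p_i|\leqslant1+\varepsilon$ for all $i$. Suppose that every ordered pair $(k,j)$ satisfies one of two conditions:
\begin{itemize}
\item[(a)] $g_j-g_k$ is a signed sum of $m\geqslant0$ distinct members of $\mathcal P_k$, and $D_{kj}\geqslant m(1+\varepsilon)^3/(2L)$;
\item[(b)] $D_{kj}\geqslant K_0\log(|J|/\varepsilon)$.
\end{itemize}
Then there is $f\in\Fone$ on $(\R^n,\norm\cdot_1)$ with $\nabla f(x_j)=g_j$ for all $j\in J$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $1/(2L)\leqslant s\leqslant1/L$ and $N\geqslant2$. There are a dimension $n$, a function $f\in\Fone$ on $(\R^n,\norm\cdot_1)$, and a point $x^*\neq x_0$ in the relative interior of the simplex with $\nabla f(x^*)=0$, such that $y_1,\dots,y_{N+1}$ are uniquely determined by \eqref{eq:amd} and
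\[
\min_{0\leqslant k\leqslant N}r_k^2\gtrsim\frac{\KL(x^*,x_0)}{(1-Ls)N^3+N^{5/2}\log N}.
\]
The same lower bound holds for $\min_{0\leqslant k\leqslant N}s^2\norm{\nabla f(x_k)}_\infty^2$.
\end{theorem}
The proofs are given in Appendices \ref{app:interp} and \ref{app:lower}. Theorems \ref{thm:upper} and \ref{thm:lower} together prove \eqref{eq:main}.

Here is an informal outline of the example for $s=1/L$, scaled so that $r_k\approx1$. Each gradient step is spent on a fresh pair of coordinates of negligible mass. On the remaining coordinates the gradient takes two values with equal masses, so Pinsker's inequality is nearly tight. These coordinates oscillate with half-period $T$, which requires a Lyapunov value of about $N^2T^2$. They reverse their gradients in $M\approx T/\log N$ small groups. Each reversal disturbs the balance of masses by about $1/M$ for one step and costs $N^2/M^2$. The total cost is thus about $N^3/(TM)$, and the two quantities balance near $T=N^{1/4}$.

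\section{Discussion}
At its original step size, accelerated mirror descent keeps the inverse cubic rate in smooth norms and has exponent $5/2$ on the simplex. The $O(1/k^2)$ rate for function values holds in both cases, so the difference is visible only in the stopping criterion. If the gradient mapping is used for stopping, any fixed reduction of the step restores the cubic rate, at the price of a constant factor in the bound on function values.

Several questions remain. We do not know whether the logarithm in \eqref{eq:main} is necessary. Our examples depend on $N$, have large dimension, and have a minimizer close to the center of the simplex. They do not decide the asymptotic rate in a fixed dimension. Finally, for arbitrary norms and mirror maps the dimension-free exponent at $s=1/L$ lies between $2$ and $5/2$, by Theorems \ref{thm:identity} and \ref{thm:lower}. Its exact value is open.

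\appendix
\section{The Proof in Section \ref{sec:2}}
\subsection{The Proof of Theorem \ref{thm:smooth}}\label{app:smooth}
Step 1: Estimate the gradient at $y_{k+1}$. Let $h=g_k-\nabla f(y_{k+1})$. Then $\norm h_*\leqslant r_k$ and $G_k-h=\nabla f(y_{k+1})+n_k$. We claim that
\begin{equation}\label{eq:contract}
\norm{\nabla f(y_{k+1})+n_k}_*\leqslant\gamma r_k+\frac2\alpha\sqrt{2S_k/A_k}.
\end{equation}
This is clear if $r_k=0$. Otherwise put $t=-\inner{h,d_k}/r_k$, so that $|t|\leqslant\norm h_*$. By \eqref{eq:coco},
\[
D_f(y_{k+1},x_k)=tr_k-D_f(x_k,y_{k+1})\leqslant tr_k-t^2/2.
\]
Term I therefore gives $(r_k-t)^2\leqslant2S_k/A_k$. Testing against $-d_k$ shows that $\norm{G_k+h}_*\geqslant r_k+t$. If $r_k-t<\alpha r_k$, then \eqref{eq:face} gives $\norm{G_k-h}_*\leqslant\gamma r_k$. If not, then $\norm{G_k-h}_*\leqslant2r_k\leqslant2(r_k-t)/\alpha$. This proves \eqref{eq:contract}.

Step 2: Pass to the next residual. By \eqref{eq:opt} and the normal cone inequalities for $n_{k+1}$ and $n_k$,
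\[
r_{k+1}^2\leqslant-\inner{g_{k+1},d_{k+1}}\leqslant\norm{g_{k+1}+n_k}_*r_{k+1}+\inner{n_k,y_{k+1}-x_{k+1}}.
\]
The last term equals $\frac2{k+3}\inner{n_k,y_{k+1}-w_{k+1}}$, which is at most $S_k/A_k$ by term III. Hence $r_{k+1}\leqslant\norm{g_{k+1}+n_k}_*+\sqrt{S_k/A_k}$. With \eqref{eq:flat} and \eqref{eq:contract}, we obtain
\[
r_{k+1}\leqslant\gamma r_k+\frac{b_k}{k+1},\qquad b_k=\frac4\alpha\left(\sqrt{S_k}+\sqrt{S_{k+1}}\right).
\]

Step 3: Sum the recursion. Since $k+1\leqslant(j+1)(k-j+1)$ for $0\leqslant j\leqslant k$,
\[
(k+1)r_k\leqslant(k+1)\gamma^kr_0+\sum_{j<k}(k-j+1)\gamma^{k-j-1}b_j.
\]
We have $\sum_{i\geqslant0}(i+2)\gamma^i\leqslant2(1-\gamma)^{-2}$, $r_0^2\leqslant2S_0$ and $\sum_jb_j^2\lesssim\D/\alpha^2$. Young's convolution inequality completes the proof.\qed

\section{The Proofs in Section \ref{sec:3}}
\subsection{The Proof of Lemma \ref{lem:turn}}\label{app:turn}
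Write $\delta=\delta_k+\delta_{k+1}$ and $w=w_{k+1}$, and let $j\in\{k,k+1\}$. Products of vectors are taken coordinatewise. On the simplex, \eqref{eq:opt} becomes
\[
g_j=r_jH_j+\tau_j\mathbf 1+b_j,\qquad\norm{H_j}_\infty=1,
\]
where $\tau_j\in\R$, and $b_j\geqslant0$ vanishes on the support of $y_{j+1}$. Let $\epsilon_j\in\{\pm1\}^n$ be a sign vector of $H_j$.

Step 1: Express $e_j$ through the signs. By \eqref{eq:length}, $\theta\leqslant\theta_j\leqslant\frac43\norm{e_j}_1$ and $\norm{e_j}_1^2\lesssim\theta\delta$. Hence $\theta\lesssim\norm{e_j}_1\lesssim\delta$. In particular, the probability vectors $w_{j+1}$ and $\bar w_j=w_j+e_j/3$ are within $O(\delta)$ of $w$. Term IV and the second inequality in \eqref{eq:pinsker} give
\begin{equation}\label{eq:chi}
\begin{split}
\frac{S_j}2&\geqslant\sum_i\frac{(e_{j,i}+\theta_j\bar w_{j,i}H_{j,i})^2}{\bar w_{j,i}}+\theta_j^2\sum_i\bar w_{j,i}(1-H_{j,i}^2)\\
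&\geqslant\norm{e_j+\theta_j\bar w_jH_j}_1^2+\theta_j^2\sum_i\bar w_{j,i}(1-|H_{j,i}|).
\end{split}
\end{equation}
Divide by $\theta_j^2$, and recall that the coordinates of $e_j$ sum to zero. We get
\begin{equation}\label{eq:signs}
\norm{e_j/\theta_j+w\epsilon_j}_1\lesssim\delta,\qquad|\inner{\epsilon_j,w}|\lesssim\delta.
\end{equation}

Step 2: Remove a set of small mass. Call $i$ \emph{bad} if $r_j(1-|H_{j,i}|)>\rho/8$ or $b_{j,i}>\rho/8$ for some $j\in\{k,k+1\}$. By \eqref{eq:chi} and Markov's inequality, the first event has $\bar w_j$-mass at most $4r_jS_j/(\rho\theta_j^2)\leqslant4\delta^2$. Term III gives $2(j+1)\inner{b_j,w_{j+1}}\leqslant S_j$, so the second event has $w_{j+1}$-mass at most $2\theta\delta^2$. Thus the bad coordinates have $w$-mass $O(\delta)$. All other coordinates, which we call \emph{good}, satisfy
\[
|g_{j,i}-\tau_j-r_j\epsilon_{j,i}|\leqslant\rho/4,\qquad j\in\{k,k+1\}.
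\]

Step 3: Bound the mass of the sign changes. Smoothness and \eqref{eq:flat} give
\[
\norm{g_k-g_{k+1}}_\infty\leqslant r_k+\sqrt{2S_{k+1}/A_k}\leqslant r_k+\rho/4.
\]
Suppose that a good coordinate $i$ changes sign from $+$ to $-$, and a good coordinate $i'$ changes from $-$ to $+$. Then
\[
(g_k-g_{k+1})_i-(g_k-g_{k+1})_{i'}\geqslant2r_k+2r_{k+1}-\rho\geqslant2r_k+\rho,
\]
a contradiction. So one of the two kinds of sign change occurs only at bad coordinates and has $w$-mass $O(\delta)$. The masses of the two kinds differ by $\frac12|\inner{\epsilon_k-\epsilon_{k+1},w}|=O(\delta)$. Therefore $\norm{w\epsilon_k-w\epsilon_{k+1}}_1\lesssim\delta$, and \eqref{eq:signs} proves the lemma.\qed

\subsection{The Proof of Lemma \ref{lem:interp}}\label{app:interp}
Step 1: Build one function for each condition. Fix $k$ and put $a=L/(1+\varepsilon)^3$. Let $H(t)=\max_{|\tau|\leqslant1}\{\tau t-\tau^2/(2a)\}$ be the Huber function, and define
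\[
\Phi(x)=\sum_{p\in\mathcal P_k}H(\inner{p,x}),\qquad
\Psi(x)=256\log\Big(\frac1{|J|}\sum_{j\in J}e^{\inner{g_j-g_k,x}/256}\Big).
\]
Both functions are convex and vanish at $0$. Also $\nabla\Phi(0)=0$, $\norm{\nabla\Phi}_\infty\leqslant2$ and $\norm{\nabla\Psi}_\infty\leqslant8$. Along any line with direction of unit $\ell_1$ norm, we have almost everywhere
\[
\Phi''\leqslant a\max_i\sum_{p\in\mathcal P_k}p_i^2\leqslant L(1-\varepsilon/2),\qquad\Psi''\leqslant64/256\leqslant L/2.
\]
Since $H(t)\geqslant\max\{0,|t|-1/(2a)\}$, condition (a) implies $\Phi(x)\geqslant\inner{g_j-g_k,x}-D_{kj}$. For every $j$ we have $\Psi(x)\geqslant\inner{g_j-g_k,x}-256\log|J|$.

Step 2: Join the two functions. Let $\zeta(t)=0$ for $t\leqslant0$, and $\zeta'(t)=\min\{1,\varepsilon(e^{t/800}-1)\}$ for $t\geqslant0$. Then
\[
0\leqslant\zeta''\leqslant(\zeta'+\varepsilon)/800,\qquad\zeta(t)\geqslant\max\{0,\,t-800\log(1+1/\varepsilon)\}.
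\]
Put $\omega_k=\Phi+\zeta(\Psi-\Phi)$. This function is convex, because $(u,v)\mapsto u+\zeta(v-u)$ is convex and nondecreasing in each variable. It is differentiable, with $\omega_k(0)=0$ and $\nabla\omega_k(0)=0$. Along the same lines as before its derivative is Lipschitz, and almost everywhere
\[
\omega_k''\leqslant(1-\zeta')L\left(1-\frac\varepsilon2\right)+\zeta'\frac L2+\frac{\zeta'+\varepsilon}8\leqslant L-(\zeta'+\varepsilon)\left(\frac L4-\frac18\right)\leqslant L.
\]
So $\omega_k\in\Fone$. If $K_0$ is large enough, then $\omega_k(x)\geqslant\inner{g_j-g_k,x}-D_{kj}$ for all $j$ and $x$.

Step 3: Take the maximum of the conjugates. The function $f_k(x)=\inner{g_k,x}-c_k+\omega_k(x-x_k)$ satisfies $f_k(x)\geqslant\inner{g_j,x}-c_j$ for all $j$, with equality for $j=k$ and $x=x_k$. Hence $f_k^*(g_j)\leqslant c_j$, $f_k^*(g_k)=c_k$ and $x_k\in\partial f_k^*(g_k)$. The function $F=\max_kf_k^*$ is therefore closed, proper and $1/L$-strongly convex in $\norm\cdot_\infty$, and $x_k\in\partial F(g_k)$ for every $k$. Take $f=F^*$.\qed

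\subsection{The Proof of Theorem \ref{thm:lower}}\label{app:lower}
We have $s=1$ and $1/2\leqslant L\leqslant1$. An example for one value of $N$ also serves smaller values, so we may assume that $N$ is large. Steps 1--7 verify the conditions of Lemma \ref{lem:interp} for a linearization of \eqref{eq:amd} at the center of the simplex. Step 8 transfers them to the actual iteration.

Let $K$ be a large absolute constant, and let $N$ be large in terms of $K$. Up to Step 6, the constants in $O(\cdot)$ do not depend on $K$. Set
\begin{gather*}
T=\lceil N^{1/4}\rceil,\qquad k_0=T^3,\qquad M=\left\lfloor\frac T{K\log N}\right\rfloor,\qquad\varepsilon=T^{-2},\qquad\lambda=\frac{1+K\varepsilon}L,\\
W=(\lambda-1)N+\sqrt N\log N,\qquad\mu_\I=K\varepsilon,\qquad\mu_\II=\frac W{N^2},\qquad\nu=\frac{1-\mu_\I-\mu_\II}M.
\end{gather*}
The index set is $J=\{0,\dots,N\}\cup\{*\}$. For large $K$, the inequality $D_{kj}\geqslant T/(3M)$ implies (b) strictly.

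\medskip
Step 1: Prescribe the gradients. There are two kinds of coordinates.
\begin{itemize}
\item The \emph{bulk} is a probability space $\Omega$ with atoms $(\alpha,\pm)$, where $\alpha\in\{0,\dots,M-1,\I,\II\}$. The two atoms of group $\alpha$ have equal mass. Their total mass is $\nu$ for $\alpha=q\in\{0,\dots,M-1\}$, and $\mu_\alpha$ otherwise. Let $\chi_\alpha$ equal $\pm1$ on $(\alpha,\pm)$ and zero elsewhere. For functions on $\Omega$ we write $\inner{u,v}=\Ex[uv]$.
\item The \emph{pairs} are massless coordinates $l^+,l^-$, where $l\in\{0\}\cup\{k_0,\dots,N\}$. The \emph{active} pair at time $k$ is $l=0$ if $k<k_0$, and $l=k$ otherwise.
\end{itemize}
Call a sequence \emph{antiperiodic} if shifting its index by $T$ changes its sign. Let $a$ be antiperiodic with $a_0=0$ and $a_1=\dots=a_{T-1}=1$. \emph{Wave} $q$ is the sequence $a^q_k=a_{k-2q-1}$, whose zeros are the times $k\equiv2q+1\pmod T$. Let $\beta$ be antiperiodic with $\beta_k=1$ for $k\in\{3,5,\dots,2M-3\}$ and $\beta_k=0$ for all other $0\leqslant k<T$.

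Step $m$ leads from time $m$ to time $m+1$. It is \emph{special} if $m\bmod T<2M$, and \emph{regular} otherwise. Thus a step is special exactly when some wave enters or leaves a zero. For $k=bT+t$ with $2\leqslant t\leqslant T+1$, let
\[
R_k=\{l\geqslant k_0:\ (b-1)T+2M\leqslant l<bT\}.
\]
This set consists of earlier regular steps. It changes only at steps $k\equiv1\pmod T$.

For $k\geqslant k_0$, define $g_k$ on the bulk by
\[
g_k(q,\pm)=\beta_k|a^q_k|\pm a^q_k,\qquad g_k(\I,\pm)=\beta_k,\qquad g_k(\II,\pm)=\beta_k\pm1.
\]
On the pairs, define
\[
g_k(l^\pm)=\beta_{l,k}\pm(h_{l,k}+\lambda-1),\qquad h_{l,k}=\mathbf 1[l\geqslant k]-\mathbf 1[l\in R_k],
\]
where $\beta_{l,k}=\beta_{k-1}$ if $l=k-1$, and $\beta_{l,k}=\beta_k$ otherwise. On $\Omega$ we then have
\[
g_k-\Ex g_k=\Gamma_k+\chi_\II,\qquad\Gamma_k=\sum_qa^q_k\chi_q+\Theta_k.
\]
Here $\Theta_k=-\beta_k(\chi_q^2-\nu)$ if $k$ is a zero of wave $q$, and $\Theta_k=0$ if no wave vanishes at $k$. The sequence $\Gamma$ is antiperiodic, bounded by $2$, and unchanged by regular steps.

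For $k<k_0$, let $g_k=g_0$, where $g_0(l^\pm)=\pm\lambda$ for all $l$ and $g_0=\Gamma_-+\chi_\I+\chi_\II$ on $\Omega$. The function $\Gamma_-=O(\varepsilon)$ will be chosen in Step 2 from the span of the $\Gamma_k$. This span is orthogonal to $1$, $\chi_\I$ and $\chi_\II$.

Write $p_m=g_{m+1}-g_m$. The gradients have the following properties.
\begin{itemize}
\item[(G1)] $\norm{g_k}_\infty\leqslant1+\lambda<4$. The active pair carries a largest and a smallest entry of $g_k$, and these differ by $2\lambda$.
\item[(G2)] $\norm{p_m}_\infty\leqslant1$ for $m\geqslant k_0$.
\item[(G3)] For regular $m\geqslant k_0$, the vector $p_m$ is supported on pair $m$. For $m\equiv0$ or $2M-1\pmod T$, it is supported on pair $m$ and the bulk.
\end{itemize}
For (G1), all entries lie within $\lambda$ of $\beta_k$ if $k\geqslant k_0$, and within $\lambda$ of $0$ otherwise. For (G2) and (G3), first let $m\bmod T\notin[2,2M-2]$. Then $\beta_{m-1}=\beta_m=\beta_{m+1}=0$, so only the waves and the $h_{l,m}$ change, each by at most one. At the other steps, pair $m$ changes by $\mp1$, one group moves between $\pm1$ and $0$, and pair $m-1$ changes by $\beta_{m+1}-\beta_{m-1}$. Every remaining entry changes by $\beta_{m+1}-\beta_m$. Both differences lie in $[-1,1]$.

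\medskip
Step 2: Compute the linearized trajectory. A position is a couple $X=(u,\xi)$, where $u$ is a function on $\Omega$ with mean zero and $\xi$ has one entry for each pair. It is paired with a gradient by
\[
\inner{g,X}=\Ex[gu]+\sum_l\tfrac12\left(g(l^+)-g(l^-)\right)\xi_l.
\]
Define $X_k=(u_k,\xi_k)$ by
\begin{equation}\label{eq:linear}
u_k=-\sum_{m<k}\frac{m+1}2\Big(1-\frac{A_m}{A_k}\Big)(g_m-\Ex g_m),\qquad
\xi_{l,k}=-\lambda\sum_{\substack{m<k\\ l\text{ active at }m}}\frac{A_m}{A_k}.
\end{equation}
We will often use
\begin{equation}\label{eq:A}
\sum_{l=0}^{k-1}\frac{A_l}{A_k}=\frac k3,\qquad0\leqslant1-\frac{A_l}{A_k}\leqslant\frac{2(k-l)}k\quad(0\leqslant l<k).
\end{equation}
The velocity $v_k=u_k-u_{k-1}$ satisfies
\begin{equation}\label{eq:velocity}
k(k+1)(k+2)v_k=-\sum_{m<k}(m+1)^2(m+2)(g_m-\Ex g_m).
\end{equation}
If $g_m-\Ex g_m$ has the same value for all $m<k$, then $v_k$ is $-(3k+1)/12$ times that value. We split $u_k=u_k^\Gamma+u_k^\I\chi_\I+u_k^\II\chi_\II$ orthogonally, and split $v_k$ in the same way.

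For an antiperiodic sequence $F$, put $(\Sop F)_k=-\frac12\sum_{i=k}^{k+T-1}F_i$. This is the unique antiperiodic sequence with $(\Sop F)_{k+1}-(\Sop F)_k=F_k$. Let
\[
\bar v_k=-(\Sop\Gamma)_k=O(T),\qquad\bar u_k=(\Sop\bar v)_{k+1}=O(T^2).
\]
Let $P_0(k)=k^2(k+1)$ and $P_{i+1}(k)=P_i(k)-P_i(k-1)$. Since $P_4=0$, the sequence
\[
Y_k=\sum_{i=0}^3(-1)^iP_i(k)(\Sop^{i+1}\Gamma)_k
\]
satisfies $Y_{k+1}-Y_k=(k+1)^2(k+2)\Gamma_k$. We choose
\[
\Gamma_-=Y_{k_0}\Big/\sum_{m<k_0}(m+1)^2(m+2)=O(\varepsilon).
\]
Then \eqref{eq:velocity} gives $v_k^\Gamma=-Y_k/(k(k+1)(k+2))=O(T)$ for $k\geqslant k_0$. The difference $v_k^\Gamma-\bar v_k$ is a combination of $(\Sop\Gamma)_k,\dots,(\Sop^4\Gamma)_k$. Its coefficients are fixed rational functions of orders $k^{-1},k^{-1},k^{-2},k^{-3}$, monotone for large $k$. The partial sums of $\Sop^i\Gamma$ are $O(T^{i+1})$. Abel summation therefore gives a function $u_\infty$ in the span of the $\Gamma_k$ such that, uniformly on $\Omega$,
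\begin{equation}\label{eq:track}
u_k^\Gamma=u_\infty+\bar u_k+O(T^3/k)\quad(k\geqslant k_0),\qquad u_\infty=O(T^4).
\end{equation}

\medskip
Step 3: Choose $c_k$ for $k\geqslant k_0$ and divide $D_{kj}$ into three parts. With an absolute constant $K_1$ fixed in Step 4, let
\begin{gather*}
\bar c_k=\sum_{m=k_0}^{k-1}\inner{\Gamma_{m+1}-\Gamma_m,\bar u_m},\qquad
\tilde c_k=\sum_{\substack{k_0\leqslant m<k\\ m\text{ special}}}\frac{K_1T^3}{mM},\\
c_k=\bar c_k+\tilde c_k+\inner{\Gamma_k,u_\infty}+\lambda\Big(\frac{k-k_0}2+|R_k|\Big).
\end{gather*}
For $j,k\geqslant k_0$, the quantity $D_{kj}=c_j-c_k-\inner{g_j-g_k,X_k}$ equals $B_{kj}+\lambda Q_{kj}+Z_{kj}$, where
\begin{align*}
B_{kj}&=\bar c_j-\bar c_k-\inner{\Gamma_j-\Gamma_k,\bar u_k},\\
Q_{kj}&=\frac{j-k}2+\sum_{j\leqslant l<k}\frac{A_l}{A_k}+\psi_k(j)-\psi_k(k),\qquad\psi_k(j)=|R_j|-\sum_{l\in R_j,\,l<k}\frac{A_l}{A_k},\\
Z_{kj}&=\tilde c_j-\tilde c_k-\inner{\Gamma_j-\Gamma_k,u_k^\Gamma-u_\infty-\bar u_k}.
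\end{align*}
By \eqref{eq:A} and \eqref{eq:track},
\begin{equation}\label{eq:small}
\psi_k(j)\geqslant\#\{l\in R_j:l\geqslant k\},\qquad\psi_k(k)=O(T^2/k),\qquad Z_{kj}\geqslant-O\Big(1+\frac{(k-j)_+}T\Big).
\end{equation}

The $\chi_q$ are orthogonal to each other and to all $\Theta_k$. Hence $B_{kj}=\nu\sum_qB^q_{kj}+B^\Theta_{kj}$, where $B^q$ and $B^\Theta$ are formed from $a^q$ and $\Theta$ as $B$ is formed from $\Gamma$.

Consider first the waves. Let $V=(T-1)/2$, and let $U$ be antiperiodic with $U_k=k(T-k)/2$ for $0\leqslant k\leqslant T$. Then $U_{k+1}-2U_k+U_{k-1}=-a_k$, so the coefficient of $\chi_q$ in $\bar u_k$ is $U^q_k=U_{k-2q-1}$. The sign of $U_k$ is $a_k$, and $|U_k|\geqslant V$ away from the zeros. The product $(a_{m+1}-a_m)U_m$ equals $-V$ if $a_{m+1}=0$, and vanishes otherwise. Let $n_q$ count the zeros of wave $q$ in $(\min\{j,k\},\max\{j,k\}]$. We obtain
\begin{equation}\label{eq:wave}
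B^q_{kj}=|U^q_k|-a^q_jU^q_k+\operatorname{sign}(k-j)\,Vn_q.
\end{equation}

Now consider $\Theta$, and let $\bar u^\Theta,\bar v^\Theta$ be the corresponding components of $\bar u,\bar v$. Summation by parts gives
\[
B^\Theta_{kj}=\inner{\Theta_j,\bar u^\Theta_j-\bar u^\Theta_k}-\sum_{m=k+1}^j\inner{\Theta_m,\bar v_m^\Theta},
\]
where $\sum_{m=k+1}^j$ means $-\sum_{m=j+1}^k$ if $j<k$. If $j$ and $i$ are zeros of waves $q$ and $q'$, then $\inner{\Theta_j,\Theta_i}=\beta_j\beta_i(\nu\mathbf 1[q=q']-\nu^2)$. So
\[
\inner{\Theta_j,\bar v^\Theta_m}=\frac12\sum_{i=m}^{m+T-1}\inner{\Theta_j,\Theta_i}
\]
is always $O(1/M)$. For regular $m$, the nonzero $\beta_i$ in this sum are equal, and its absolute value is at most $\frac12\nu(1-(M-2)\nu)=O(M^{-2})$. Since $\bar u^\Theta$ has period $2T$, the first term of $B^\Theta_{kj}$ is $O(1+T/M^2)=O(1)$. For the second term we use
\[
2\inner{\Theta_m,\bar v^\Theta_m}=\Ex\Theta_m^2+\Ex(\bar v_m^\Theta)^2-\Ex(\bar v_{m+1}^\Theta)^2,\qquad|\bar v^\Theta_m|\leqslant1.
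\]
The sum of $\Ex\Theta_m^2$ over $T$ consecutive times is $\vartheta=(M-2)\nu(1-\nu)$. Thus
\begin{equation}\label{eq:theta}
B^\Theta_{kj}=-\vartheta\,\frac{j-k}{2T}+O(1),\qquad1-O(1/M)\leqslant\vartheta\leqslant1.
\end{equation}

\medskip
Step 4: Verify (a) for near indices. Let $j,k\geqslant k_0$ be distinct. Call $j$ \emph{near} $k$ if $j>k$ and all steps $k<m<j$ are regular, or if $j<k$ and all steps $j\leqslant m<k$ are regular. Let $\mathcal P_k$ consist of the $p_m$ that occur between $k$ and some near $j$. These come from one run of regular steps and possibly from the special step $k$. Both kinds occur only if $k\equiv0$ or $2M-1\pmod T$. By (G2) and (G3), the members of $\mathcal P_k$ have disjoint supports and entries in $[-1,1]$. For near $j$, the vector $g_j-g_k$ is a signed sum of $|j-k|$ of them.

For near $j$ we have $B_{kj}=0$. If no special step lies between the two times, then $Z_{kj}=0$ and $R_j=R_k$. Otherwise $j>k$, the only special step is $k$, and $\Ex|\Gamma_j-\Gamma_k|\leqslant3\nu$. In this case \eqref{eq:track} and \eqref{eq:small} give
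\[
Z_{kj}\geqslant(K_1-O(1))\frac{T^3}{kM}\geqslant\lambda\psi_k(k),
\]
once $K_1$ is large enough. In both cases $|j-k|\leqslant T$, so by \eqref{eq:A},
\[
D_{kj}\geqslant\lambda|j-k|\Big(\frac12-2\varepsilon\Big)>|j-k|\frac{(1+\varepsilon)^3}{2L}.
\]
Thus (a) holds strictly.

\medskip
Step 5: Verify (b) for the remaining distinct $j,k\geqslant k_0$. We show that $D_{kj}\geqslant T/(3M)$.

Suppose first that $j<k$. By \eqref{eq:wave}, $B^q_{kj}\geqslant Vn_q\geqslant0$ for all $q$. Some step in $[j,k)$ is special, so some wave $q$ has a zero in $[j,k]$. For this wave, either $n_q\geqslant1$, or $j$ is a zero and $k$ is not. Either way $B^q_{kj}\geqslant V$. If $k-j\leqslant20T$, then $Q_{kj}\geqslant-O(1)$, and \eqref{eq:small} and \eqref{eq:theta} give $D_{kj}\geqslant\nu V-O(1)$. If $k-j>20T$, then $n_q\geqslant0.95(k-j)/T$ for every $q$, so $\nu\sum_qB^q_{kj}\geqslant0.45(k-j)$. By \eqref{eq:A} and monotonicity, the mean of $A_l/A_k$ over $j\leqslant l<k$ is at least $1/3$. Since $\lambda\leqslant2.1$, we obtain
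\[
D_{kj}\geqslant(0.45-0.35)(k-j)-O\left((k-j)/T\right)\geqslant T.
\]

Suppose next that $j>k$. Since $\lambda\geqslant1$, \eqref{eq:small} and \eqref{eq:theta} give
\begin{equation}\label{eq:forward}
D_{kj}\geqslant\nu\sum_qB^q_{kj}+V\,\frac{j-k}T+\#\{l\in R_j:l\geqslant k\}-O(1).
\end{equation}
By \eqref{eq:wave}, we always have $B^q_{kj}\geqslant-Vn_q$. Moreover $B^q_{kj}\geqslant0$ if wave $q$ has at most one zero in $[k,j]$. Indeed, if $n_q=1$ in that case, then $|U^q_k|\geqslant V$ and $a_j^qU^q_k\leqslant0$. Write $j=bT+t$ with $2\leqslant t\leqslant T+1$. Three cases cover all possibilities.
\begin{itemize}
\item Let $j-k\leqslant T-2$. Then all $B^q_{kj}\geqslant0$. Take a special step $k<m<j$, and a wave $q$ with a zero at $m$ or $m+1$. If this zero precedes $j$, then $B^q_{kj}=2|U_k^q|-V\geqslant V$. If it equals $j$, then $2\leqslant j-k\leqslant T-2$ implies $|U^q_k|\geqslant T-2$, so $B^q_{kj}\geqslant V-1$. Hence $D_{kj}\geqslant\nu V-O(1)$.
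\item Let $j-k\geqslant T-1$ and $k\geqslant(b-1)T+2M$. Each wave $q\geqslant1$ has at most one zero in $[k,j]$, and $n_0\leqslant2$. Hence \eqref{eq:forward} gives $D_{kj}\geqslant V-2\nu V-O(1)\geqslant T/3$.
\item Let $k<(b-1)T+2M$. Then $R_j$ has $T-2M$ elements, all larger than $k$. Since $n_q\leqslant(j-k)/T+1$ and $M\nu\leqslant1$, \eqref{eq:forward} gives $D_{kj}\geqslant T-2M-V-O(1)\geqslant T/3$.
\end{itemize}
Since $\nu V-O(1)\geqslant T/(3M)$ for large $N$, the claim holds in every case.

\medskip
Step 6: Attach the initial phase. Let $k_1=k_0-1$. We claim that for all $k\leqslant k_1$ and $j\geqslant k_0$,
\begin{equation}\label{eq:start}
\inner{g_j-g_0,X_{k_1}-X_k}\geqslant0,\qquad\inner{g_{k_0}-g_0,X_j-X_{k_1}}\geqslant KT/40.
\end{equation}
For $1\leqslant m\leqslant k_0$ we have $v_m=-\frac{3m+1}{12}(\Gamma_-+\chi_\I+\chi_\II)$ and $\xi_{0,m}=-\lambda m/3$, while the other entries of $\xi_m$ vanish. Hence
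\[
\inner{g_j-g_0,X_m-X_{m-1}}=\frac{3m+1}{12}\left(\mu_\I-O(\varepsilon)\right)+\frac\lambda3\geqslant0,
\]
which proves the first inequality. For the second, let $t=\min\{j-k_1,k_0\}\geqslant1$. By \eqref{eq:velocity}, $v^\I_m<0$ for all $m\geqslant1$, and $v_m^\I\leqslant-k_0/32$ for $k_0\leqslant m\leqslant2k_0$. So group $\I$ contributes at least $KTt/32$. The component $u^\Gamma$ contributes $O(Tt)$, by $v^\Gamma=O(T)$ and \eqref{eq:track}. Pair $0$ contributes $O(t)$, and nothing else contributes. This proves \eqref{eq:start} for large $K$.

Choose $c_0=\dots=c_{k_1}$ so that $D_{k_1k_0}=\kappa$, where $\kappa=KT/80$. For $k\leqslant k_1$ and $j\geqslant k_0$, expanding the definitions gives
\begin{align*}
D_{kj}&=D_{k_0j}+\kappa+\inner{g_j-g_0,X_{k_1}-X_k}+\inner{\Gamma_j-\Gamma_{k_0},v^\Gamma_{k_0}},\\
D_{jk}&=D_{jk_0}-\kappa+\inner{g_{k_0}-g_0,X_j-X_{k_1}}.
\end{align*}
The last term in the first line is $O(T)$, and $D_{k_0j},D_{jk_0}\geqslant0$ by Steps 4 and 5. For large $K$, both lines are therefore at least $T$, so (b) holds strictly. If $j,k\leqslant k_1$, then $g_j=g_k$ and $c_j=c_k$, and (a) holds with $m=0$ and $\mathcal P_k=\emptyset$. We now fix $K$.

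\medskip
Step 7: Place the minimizer. The computation in Step 3 shows that
\[
\bar c_k=-\Big(M\nu V+\frac\vartheta2\Big)\frac{k-k_0}T+O(T)=-\frac{k-k_0}2+O(\sqrt N\log N)\qquad(k_0\leqslant k\leqslant N),
\]
because $M\nu V+\vartheta/2=T/2-O(1/M)$. Also $\tilde c_k=O(T^2\log N)$. Hence
\begin{equation}\label{eq:c}
c_k-\inner{\Gamma_k,u_\infty}=O(W)\qquad(k_0\leqslant k\leqslant N).
\end{equation}
Put $F_k=\inner{g_k,X_k}-c_k$. For $k\geqslant k_0$, the product $h_{l,k}\xi_{l,k}$ vanishes unless $l\in R_k$, so
\[
\inner{g_k,X_k}-\inner{\Gamma_k,u_\infty}=O\left(T^2+\mu_\II N^2+T+(\lambda-1)N\right)=O(W).
\]
Thus $F_k=O(W)$ for $k\geqslant k_0$, and $F_{k_1}=F_{k_0}+\kappa-\inner{g_{k_0},X_{k_0}-X_{k_1}}=O(W)$. The formulas for $v_m$ and $\xi_m$ in Step 6 show that $F_0\geqslant\dots\geqslant F_{k_1}$ and $\inner{g_0,X_{k_1}}=O(T^4)$. In particular $c_0=O(T^4+W)$.

Set $g_*=0$, $\mathcal P_*=\emptyset$, $c_*=K_2W$ and
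\[
X_*=(u_*,0),\qquad u_*=u_\infty-K_3T^6\chi_\I-K_3N^2\chi_\II.
\]
For a large absolute constant $K_2$, we have $D_{k*}=c_*+F_k\geqslant W$ for all $k\leqslant N$. In the other direction,
\[
D_{*j}=\begin{cases}
c_j-\inner{\Gamma_j,u_\infty}-c_*+K_3W,&j\geqslant k_0,\\
c_0-\inner{\Gamma_-,u_\infty}-c_*+K_3(KT^4+W),&j<k_0.
\end{cases}
\]
By \eqref{eq:track} and \eqref{eq:c}, this is at least $W$ for a large absolute constant $K_3$. So (b) holds strictly for these pairs as well. Finally,
\begin{equation}\label{eq:size}
0<\Ex u_*^2\lesssim T^8+\mu_\I T^{12}+\mu_\II N^4\lesssim N^2W\lesssim(1-L)N^3+N^{5/2}\log N.
\end{equation}

\medskip
Step 8: Return to the simplex. All objects above are now fixed. For large $n$, give each $l^\pm$ one coordinate of $\R^n$. Distribute the other coordinates among the atoms of $\Omega$, in proportions that tend to their masses as $n\to\infty$. Then $g_k$ and $u_*$ become vectors in $\R^n$, with $u_*$ equal to zero on the pairs. Let $\hat g_k$ be $g_k$ with $\pm\eta$ added to the active pair, where $\eta>0$ is small, and let $\hat g_*=0$. By (G1), the active pair now carries the unique largest and the unique smallest entry of $\hat g_k$. Form $\mathcal P_k$ from the increments of $\hat g$ at the same steps as before. Then $\sum_{p\in\mathcal P_k}|p_i|\leqslant1+2\eta\leqslant1+\varepsilon$ and $\norm{\hat g_k}_\infty\leqslant4$.

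Run \eqref{eq:amd} for $0\leqslant k\leqslant N$ with $\tau\hat g_k$ in place of $\nabla f(x_k)$, where $\tau>0$ is small. All iterates stay within $O_{N,n}(\tau)$ of $x_0$, so the nonnegativity constraints are inactive. The gradient step is then unique: it moves mass $\tau(\lambda+\eta)/2$ from $l^+$ to $l^-$, where $l$ is the active pair. Hence
\begin{equation}\label{eq:res}
r_k=\tau(\lambda+\eta)\geqslant\tau\qquad(0\leqslant k\leqslant N).
\end{equation}
Let $\Pi$ subtract from a vector the mean of its coordinates. From \eqref{eq:amd} and the expansion of $\nabla\varphi^*$ at $0$,
\begin{align*}
A_k(x_k-x_0)&=\sum_{m<k}A_md_m+\sum_{m\leqslant k}2(m+1)(w_m-x_0),\\
w_m-x_0&=-\frac\tau n\sum_{i<m}\frac{i+1}2\Pi\hat g_i+O_{N,n}(\tau^2).
\end{align*}
Put $x^*=x_0+\frac\tau n\Pi u_*$, $\hat x_*=(x^*-x_0)/\tau$ and $\hat x_k=(x_k-x_0)/\tau$. Let $\tau\to0$, then $n\to\infty$, then $\eta\to0$. Since $\sum_{m=i+1}^k2(m+1)=A_k-A_i$, comparison with \eqref{eq:linear} gives
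\[
\inner{\hat g_j,\hat x_k}\to\inner{g_j,X_k}\quad(j,k\in J),\qquad\frac{\KL(x^*,x_0)}{\tau^2}\to\frac12\Ex u_*^2.
\]
The finitely many inequalities of Steps 4--7 are strict, except when $j=k$ or $j,k<k_0$. In those cases $\hat g_j=\hat g_k$ and $c_j=c_k$, so (a) still holds exactly. We may therefore choose $\eta$, $n$ and $\tau$ so that Lemma \ref{lem:interp} applies to $(\hat x_j,\hat g_j,c_j)_{j\in J}$, the point $x^*\ne x_0$ has positive coordinates, and $\KL(x^*,x_0)\leqslant\tau^2\Ex u_*^2$.

Let $\hat f$ be the function given by the lemma, and put $f(x)=\tau^2\hat f((x-x_0)/\tau)$. Then $f\in\Fone$, $\nabla f(x^*)=0$, and $\nabla f(x_k)=\tau\hat g_k$ for $k\leqslant N$. By induction, the points constructed above are the iterates of \eqref{eq:amd} on $f$. Now \eqref{eq:size} and \eqref{eq:res} give the lower bound on the residuals. Since $\norm{\nabla f(x_k)}_\infty\geqslant\tau$, the bound also holds for the gradients.\qed

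\end{document}
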